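\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Nonconvexity of the attainable set\\ for step $2$ free Carnot groups with positive controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attainable set of the system with positive controls on the free Carnot group of rank $r$ and step $2$ is determined by one compact section. We ask by what factor this section must be stretched to cover its convex hull. We prove that the least such factor is $r^{2/3}$, up to absolute multiplicative constants. For convex combinations of at most $n$ points it is of order $\min(n,r^{2/3})$. In terms of probability, the margins $P(\eta_i<\eta_j)-P(\eta_j<\eta_i)$ of any $r$ real random variables, multiplied by $r^{-2/3}/30$, are exactly the margins of some independent random variables, and the exponent $2/3$ cannot be improved. The upper bound comes from a concatenation of two kinds of trajectories. The lower bound uses covectors produced by a constrained random walk.
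\end{abstract}

\section{\label{sec-intro}Introduction}

Let $r\geqslant2$, let $\Lambda$ be the space of skew-symmetric $r\times r$ matrices, and put $a\wedge b=ab^T-ba^T$ for $a,b\in\R^r$. \emph{The free Carnot group of rank $r$ and step $2$} is the set $G=\R^r\times\Lambda$ with the product
\begin{equation}
\label{eq-product}
(x,y)\cdot(x',y')=(x+x',\ y+y'+x\wedge x').
\end{equation}
We study the left-invariant system
\begin{equation}
\label{eq-system}
\dot x=u,\qquad \dot y=x\wedge u,\qquad u_1,\dots,u_r\geqslant0,
\end{equation}
with bounded measurable controls. The points attainable from the identity form a semigroup $\A$. It is invariant under the dilations $(x_i,y_{ij})\mapsto(c_ix_i,c_ic_jy_{ij})$, $c_i>0$, and is determined by its section
$$
\A_1=\{y\in\Lambda \mid (\one,y)\in\A\},\qquad \one=(1,\dots,1)^T.
$$

For real random variables $\xi_1,\dots,\xi_r$ define \emph{the matrix of margins} $y(\xi)\in\Lambda$ by
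$$
y_{ij}(\xi)=P(\xi_i<\xi_j)-P(\xi_j<\xi_i).
$$
By an observation of H.~Abels and E.\,B.~Vinberg~\cite{abels-vinberg}, the points of $\A_1$ are the margins of independent random variables. If we allow dependence, we get the convex hull $\conv\A_1$, which is the linear ordering polytope centered at the origin.

For $r=3$ the section is known explicitly. It was found by S.~Trybu\l a~\cite{trybula} in the language of probability, by Abels and Vinberg~\cite{abels-vinberg} algebraically, and by A.\,V.~Podobryaev~\cite{podobryaev} through a time-optimal problem. Its boundary contains pieces of saddle-shaped quadrics, and it is not convex. This suggests a question that makes sense in every rank and does not require a list of the faces: \emph{how far is $\A_1$ from being convex?} We measure this by the number
$$
\kappa(r)=\min\{\lambda>0 \mid \conv\A_1\subset\lambda\A_1\}.
$$
It is the best factor within which a convex set can approximate $\A_1$. It also shows how much arbitrary margins must be reduced before independent random variables can reproduce them. We define $\kappa(r,n)$ in the same way, with convex combinations of at most $n$ points of $\A_1$ in place of $\conv\A_1$.

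We have not found this question in the literature. The closest results known to us are the following. For independent variables, one of the probabilities along a cycle $\xi_1<\xi_2$, \dots, $\xi_r<\xi_1$ is at most $3/4$, while for dependent variables all of them can equal $1-1/r$; see~\cite{usiskin,vuksanovic-hildebrand}. This gives $\kappa(r)\geqslant2-4/r$. N.~Alon~\cite{alon} found the order $r^{-1/2}$ of the margin with which dependent variables realize every tournament. L.~Turvey~\cite{turvey} computed the dimension of the set of laws of the full ranking of independent variables. For pairwise comparisons dimension does not detect independence, since $\A_1$ has interior points. Finally, the sub-Riemannian analogue of our question is settled by R.~Brockett's formula~\cite{brockett}, see also~\cite[Proposition~15]{rizzi-serres}. The squared distance to $(0,y)$ is proportional to $\sum_j j\alpha_j$, where $\alpha_1\geqslant\alpha_2\geqslant\dots$ are the moduli of the conjugate pairs of eigenvalues of $y$. So, for the section $x=0$ of the sub-Riemannian ball the analogous factor has order $r$. That formula relies on rotational symmetry, which system~\eqref{eq-system} does not have.

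We prove that, up to absolute multiplicative constants,
$$
\kappa(r)\asymp r^{2/3},\qquad \kappa(r,n)\asymp\min(n,r^{2/3}).
$$
The exponent arises from two ways of steering. Concatenation reaches an average of $n$ attainable points at the cost of the factor $n$. Another trajectory reaches any $y$ at a cost proportional to the Euclidean norm of $y$. Every point of the convex hull is within $r/\sqrt n$ of an average of $n$ points, and the two costs agree for $n=r^{2/3}$. Most of the work is to show that no other trajectory does better by more than a constant factor. A single covector cannot show this, because it does not distinguish a set from its convex hull. We therefore split the trajectories into a controlled number of classes and construct a covector for each class.

Section~\ref{sec-time} expresses $\kappa$ through a minimal time function and computes $\kappa(3)$. The upper bound is proved in Section~\ref{sec-upper}. The classes of trajectories are defined in Section~\ref{sec-classes}, and the covectors are built in Section~\ref{sec-covectors}. They yield the lower bound in Section~\ref{sec-lower}. The main theorem is stated in Section~\ref{sec-conclusion}.

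\section{\label{sec-time}Minimal time function}

For vectors and matrices, $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ denote the entrywise norms, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The standard basis of $\R^r$ is $e_1,\dots,e_r$. The letters $c$ and $C$ stand for positive absolute constants.

After a change of time, a trajectory that ends at $(\one,y)$ is defined on $[0,1]$ and satisfies
\begin{equation}
\label{eq-normal}
|u(t)|_1=r,\qquad \int_0^1u(t)\,dt=\one,\qquad
y=\iint\limits_{0<t_1<t_2<1}u(t_1)\wedge u(t_2)\,dt_1dt_2.
\end{equation}
For a linear order $\sigma$ on $\{1,\dots,r\}$, let $y^\sigma\in\Lambda$ be the matrix with $y^\sigma_{ij}=1$ whenever $i$ precedes $j$. The product of the elements $(e_i,0)$ in this order is $(\one,y^\sigma)$, so $y^\sigma\in\A_1$. We call these points \emph{vertices}.

The next statement is the interpretation from~\cite{abels-vinberg}. We include a proof that allows ties.

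\begin{proposition}
\label{prop-probability}
The set $\A_1$ is compact and consists of the margins of independent random variables. The set $\conv\A_1$ is the convex hull of the vertices and consists of the margins of arbitrary random variables.
\end{proposition}

\begin{proof}
The controls in~\eqref{eq-normal} take values in a simplex, so compactness follows from Filippov's theorem~\cite{agrachev-sachkov}. By~\eqref{eq-normal}, independent variables with the densities $u_1,\dots,u_r$ have the margins $y$.

Conversely, let $\xi_1,\dots,\xi_r$ be independent, and let $F$ be the average of their distribution functions. Independently for each $i$, choose $\zeta_i$ uniformly in $[F(\xi_i-),F(\xi_i)]$. The average of the laws of the $\zeta_i$ is uniform on $[0,1]$. Hence these laws have densities $u_i$ with $\sum u_i=r$. The passage from $\xi$ to $\zeta$ almost surely preserves strict inequalities, and it breaks ties symmetrically. Thus $y(\xi)=y(\zeta)\in\A_1$.

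For arbitrary variables $\eta_i$ we have $y(\eta)=\E y^\sigma$, where $\sigma$ is their order with ties broken uniformly at random. Every law of $\sigma$ occurs in this way. This gives the second claim.
\end{proof}

For $y\in\Lambda$ put
$$
\tau(y)=\inf\{t>0 \mid (t\one,y)\in\A\}.
$$
Then $r\tau(y)$ is the least time needed to reach the line $(\R\one,y)$ with controls in the simplex $u_1+\dots+u_r=1$; compare the reduced problem in~\cite{podobryaev}. Proposition~\ref{prop-euclid} below shows that $\tau$ is finite.

\begin{proposition}
\label{prop-tau}
For $y,y'\in\Lambda$ and $\lambda>0$ we have
$$
\tau(y+y')\leqslant\tau(y)+\tau(y'),\qquad \tau(\lambda y)=\sqrt\lambda\,\tau(y),
$$
and $y\in\lambda\A_1$ if and only if $\tau(y)^2\leqslant\lambda$.
\end{proposition}

\begin{proof}
By~\eqref{eq-product}, $(t\one,y)\cdot(t'\one,y')=((t+t')\one,y+y')$. This gives the inequality. Taking $y'=0$, we also see that $(t\one,y)\in\A$ for all $t>\tau(y)$. By dilation, $(t\one,y)\in\A$ is equivalent to $y/t^2\in\A_1$. The other claims follow, since $\A_1$ is closed.
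\end{proof}

Thus $\kappa(r)$ and $\kappa(r,n)$ are the suprema of $\tau^2$ over the corresponding convex combinations. They are at least $1$, because $|y|_\infty\leqslant1$ on $\A_1$ and therefore $\tau(y^\sigma)=1$.

\begin{proposition}
\label{prop-three}
We have $\kappa(3)=(2+\sqrt5)/3$.
\end{proposition}

\begin{proof}
In the coordinates $z=(y_{12},y_{23},y_{31})$, Trybu\l a's theorem (see~\cite[Lemma~2.3]{vuksanovic-hildebrand}) reads as follows. A point $z\in[-1,1]^3$ belongs to $\A_1$ if and only if each of $z$ and $-z$, after a suitable permutation of the coordinates, satisfies
\begin{equation}
\label{eq-three}
2z_1+z_2+z_3+z_2z_3\leqslant1.
\end{equation}
Let $\theta=3(\sqrt5-2)<1$ and $z\in\conv\A_1$. Then $|z_1+z_2+z_3|\leqslant1$, as this holds at the vertices. Let $z_1$ be the least coordinate and $\mu=z_2+z_3$, so that $z_1\leqslant\min(\mu/2,1-\mu)$. At the point $\theta z$ the left side of~\eqref{eq-three} is at most
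$$
\theta\min(2\mu,2-\mu)+\theta^2\mu^2/4.
$$
This function increases on $[-2,2/3]$, decreases on $[2/3,2]$ and equals $1$ at $2/3$. The same argument applies to $-z$, so $\theta z\in\A_1$. For $z=(1/3,1/3,1/3)$, which is an average of three vertices, any larger $\theta$ violates~\eqref{eq-three}. Hence $\kappa(3)=1/\theta$.
\end{proof}

\section{\label{sec-upper}Upper bound}

First we show that $\A_1$ contains a Euclidean ball whose radius does not depend on $r$. Unwanted terms are cancelled by repeating the factors in reverse order, as D.~McGarvey~\cite{mcgarvey} did with pairs of voters.

\begin{proposition}
\label{prop-euclid}
For every $y\in\Lambda$ we have $\tau(y)^2\leqslant16|y|_2$.
\end{proposition}

\begin{proof}
We may assume that $D=|y|_2>0$. For a nonempty set $S$ of indices, the Cauchy--Schwarz inequality gives $\sum_{i,j\in S}|y_{ij}|\leqslant D\card S$. So $\sum_{j\in S}|y_{ij}|\leqslant D$ for some $i\in S$. Removing such indices one at a time and renumbering, we obtain $\sum_{j>i}|y_{ij}|\leqslant D$ for all $i$.

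Let $b_j^+$ and $b_j^-$ be the positive and negative parts of the vector $\sum_{i<j}y_{ij}e_i$. Then
$$
y=\sum_j(b_j^+-b_j^-)\wedge e_j,\qquad \sum_j(b_j^++b_j^-)\leqslant D\one,
$$
where the inequality is coordinatewise. Consider the following $2r$ elements of $\A$:
$$
\Bigl(\frac{b_j^+}{\sqrt D},0\Bigr)\cdot\Bigl(\frac{\sqrt D}{2}e_j,0\Bigr),\qquad
\Bigl(\frac{\sqrt D}{2}e_j,0\Bigr)\cdot\Bigl(\frac{b_j^-}{\sqrt D},0\Bigr),\qquad j=1,\dots,r.
$$
Their second components add up to $y/2$, and their first components add up to at most $2\sqrt D\,\one$. Add one element $(x,0)$ with $x\geqslant0$ to make the latter sum equal to $2\sqrt D\,\one$. Denote all these elements by $g_1,\dots,g_{2r+1}$. The cross terms from~\eqref{eq-product} have opposite signs in $g_1\cdots g_{2r+1}$ and in $g_{2r+1}\cdots g_1$. Therefore
$$
g_1\cdots g_{2r+1}\cdot g_{2r+1}\cdots g_1=(4\sqrt D\,\one,\,y)\in\A. \qedhere
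$$
\end{proof}

\begin{proposition}
\label{prop-upper}
We have $\kappa(r,n)\leqslant n$ and $\kappa(r)\leqslant30r^{2/3}$.
\end{proposition}

\begin{proof}
For a convex combination of points $y^1,\dots,y^n\in\A_1$, Proposition~\ref{prop-tau} gives
$$
\tau\Bigl(\sum_l\theta_ly^l\Bigr)\leqslant\sum_l\sqrt{\theta_l}\leqslant\sqrt n.
$$
For the second claim we use B.~Maurey's sampling argument~\cite{pisier}. A point $y\in\conv\A_1$ is the mean of a random vertex. The average $\bar y$ of $n$ independent copies of this vertex satisfies $\E|y-\bar y|_2^2\leqslant r^2/n$. Fix an outcome with $|y-\bar y|_2\leqslant r/\sqrt n$. By Proposition~\ref{prop-euclid},
$$
\tau(y)\leqslant\tau(\bar y)+\tau(y-\bar y)\leqslant n^{1/2}+4r^{1/2}n^{-1/4}.
$$
For $n=\lceil r^{2/3}\rceil$ the right side is at most $(\sqrt2+4)r^{1/3}$, and $(\sqrt2+4)^2<30$.
\end{proof}

\section{\label{sec-classes}Classes of trajectories}

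In Sections~\ref{sec-classes}--\ref{sec-lower} we put $\delta=10^{-5}$ and fix an integer $k$ such that
\begin{equation}
\label{eq-k}
k_0\leqslant k\leqslant r^{2/3},
\end{equation}
where $k_0$ is a sufficiently large absolute constant. In particular, $r$ is large. For real $s\in(0,r]$ let
$$
K_s=\{a\in[0,1]^r \mid |a|_1\leqslant s\},\qquad \varphi(s)=ks+s^2\ln\frac{er}{s}.
$$
We regard any real $r\times r$ matrix $Z$ as the covector $\langle Z,\cdot\,\rangle$ on $\Lambda$. We say that $Z$ is \emph{adapted} to a subspace $H\subset\R^r$ if
\begin{itemize}
\item[(a)] $Zh=Z^Th=0$ for all $h\in H$;
\item[(b)] $|Z|_\infty\leqslant\sqrt{k/\delta}+8\ln r$;
\item[(c)] $|a^TZb|\leqslant32\varphi(s)$ for all $s\in(0,r]$ and all $a,b\in K_s$.
\end{itemize}
These conditions will control, respectively, the large parts of the increments of a trajectory, its very short arcs, and the remaining parts of the increments.

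\begin{proposition}
\label{prop-classes}
There is a family $\mathcal H$ of at most $\exp(\delta^2rk/4)$ subspaces of $\R^r$, each of dimension at most $\delta r$, with the following property. For every $y\in\A_1$ there is $H\in\mathcal H$ such that
$$
|\langle Z,y\rangle|\leqslant Cr^2/k
$$
for all matrices $Z$ adapted to $H$.
\end{proposition}

\begin{proof}
Choose integers $m$ and $L$ so that, with $q=2^m$,
\begin{equation}
\label{eq-scales}
\frac{\delta^2k}{128}<q\leqslant\frac{\delta^2k}{64},\qquad
\frac{\delta r}{4}<2^L\leqslant\frac{\delta r}{2}.
\end{equation}
By~\eqref{eq-k}, $1\leqslant m\leqslant L$. For $l=1,\dots,L$ put
$$
(N_l,s_l)=
\begin{cases}
(q,\ r), & l\leqslant m,\\
(2^{m-l}q,\ 4^{m-l}r), & l>m.
\end{cases}
$$

Take a trajectory~\eqref{eq-normal} that ends at $(\one,y)$. For a dyadic interval $I\subset[0,1]$ of length $2^{-l}$, $1\leqslant l\leqslant L$, let $\Delta_I=\int_Iu\,dt$. Taking integer and fractional parts of the coordinates, write
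$$
N_l\Delta_I=h_I+a_I,\qquad h_I\in\mathbb Z_{\geqslant0}^r,\qquad a_I\in[0,1)^r.
$$
Since $|\Delta_I|_1=2^{-l}r$, we have $|a_I|_1\leqslant\min(r,2^{-l}rN_l)=s_l$, that is, $a_I\in K_{s_l}$. Let $H$ be the span of all the vectors $h_I$. Then $\dim H\leqslant2^{L+1}\leqslant\delta r$. Let $\mathcal H$ consist of the subspaces obtained in this way from all trajectories~\eqref{eq-normal}.

Let us count them. Fix $l$ and a coordinate $i$. The $i$-th coordinates of the $2^l$ vectors $h_I$ of level $l$ are nonnegative integers with sum at most $N_l$, because $\int_0^1u_i\,dt=1$. If $N_l<1$, they all vanish. Otherwise $N_l$ is an integer, and there are at most $\binom{2^l+N_l}{N_l}$ possibilities. Put $d=|l-m|$, $\alpha=\min(2^l,N_l)$ and $\beta=\max(2^l,N_l)$. Then $\alpha=2^{-d}q$ and $\beta/\alpha\leqslant4^d$, so
$$
\ln\binom{\alpha+\beta}{\alpha}\leqslant\alpha\ln\frac{2e\beta}{\alpha}\leqslant2q(1+d)2^{-d}.
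$$
Each $d\geqslant0$ occurs for at most two levels, and $\sum_{d\geqslant0}(1+d)2^{-d}=4$. Summing over $l$ and $i$, we get $\ln\card\mathcal H\leqslant16qr\leqslant\delta^2rk/4$.

Now we estimate $\langle Z,y\rangle$. Group the pairs $t_1<t_2$ in~\eqref{eq-normal} according to the first dyadic level that separates them. This gives
$$
y=\sum_{l=1}^L\ \sum_{(I,J)}\Delta_I\wedge\Delta_J+y^{\mathrm{rem}}.
$$
The inner sum is over the $2^{l-1}$ pairs formed by the left and right halves of a dyadic interval of length $2^{1-l}$. The term $y^{\mathrm{rem}}$ is the integral over the pairs that lie in one interval of level $L$. These pairs have measure $2^{-L-1}$, and $|u(t_1)\wedge u(t_2)|_1\leqslant2r^2$. Hence $|y^{\mathrm{rem}}|_1\leqslant2^{-L}r^2\leqslant4r/\delta$. By~(b) and~\eqref{eq-k},
$$
|\langle Z,y^{\mathrm{rem}}\rangle|\leqslant\frac{4r}{\delta}\bigl(\sqrt{k/\delta}+8\ln r\bigr)\leqslant Cr^{4/3}\leqslant Cr^2/k.
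$$
By~(a) and~(c),
$$
|\langle Z,\Delta_I\wedge\Delta_J\rangle|=N_l^{-2}\,|a_I^TZa_J-a_J^TZa_I|\leqslant64N_l^{-2}\varphi(s_l).
$$
It remains to bound $\sum_l2^lN_l^{-2}\varphi(s_l)$. Since $\varphi(r)\leqslant2r^2$, the levels $l\leqslant m$ contribute at most $4r^2/q$. The levels $l=m+d$ contribute
$$
\sum_{d=1}^{L-m}\Bigl(\frac{kr\,2^d}{q}+\frac{r^2(1+d\ln4)}{q\,2^d}\Bigr)\leqslant\frac{2kr\,2^L}{q^2}+\frac{4r^2}{q}.
$$
By~\eqref{eq-scales}, each of these terms is at most an absolute constant times $r^2/k$.
\end{proof}

\section{\label{sec-covectors}Adapted covectors}

Let $\Omega$ be the set of pairs $(V,W)$ of $r\times k$ matrices with entries $\pm1$, with the uniform probability measure. Denote the columns of these matrices by $v_l$ and $w_l$. In this section we show that, for a fixed subspace $H$, the matrix $VW^T=\sum_lv_lw_l^T$ is likely to be close to an adapted one.

We need a standard estimate, which is a special case of~\cite[Theorem~4.6.1]{vershynin}.

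\begin{theorem}
\label{th-singular}
There is an absolute constant $C_0$ such that, for $n\leqslant r$ and $t\geqslant0$, with probability at least $1-2e^{-t^2}$ all $n$ singular values of an $r\times n$ matrix of independent uniform signs are within $C_0(\sqrt n+t)$ of $\sqrt r$.
\end{theorem}

Call a pair $(V,W)$ \emph{regular} if the singular values of the $r\times2k$ matrix $(V\ W)$ lie in $[\sqrt r/2,\,2\sqrt r]$. By~\eqref{eq-k} and Theorem~\ref{th-singular} with $t=3$, a pair is regular with probability at least $0.99$.

The construction below is a version of the Edge-Walk of S.~Lovett and R.~Meka~\cite{lovett-meka}, in which a coordinate is frozen as soon as it becomes large. We drive the walk by the rank one matrices $v_lw_l^T$ instead of Gaussian vectors. This is possible because their covariance is the identity.

\begin{proposition}
\label{prop-covector}
Let $H\subset\R^r$ be a subspace with $\dim H\leqslant\delta r$. Let $\Omega_H$ be the set of regular pairs $(V,W)$ for which some matrix $Z$ adapted to $H$ satisfies
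\begin{equation}
\label{eq-close}
|Z-VW^T|_2\leqslant\frac{r\sqrt k}{24}.
\end{equation}
Then $P(\Omega_H)\geqslant1/2$.
\end{proposition}

\begin{proof}
Let $v,w$ be independent uniform sign vectors. For any matrix $A$ we have $\E\langle A,vw^T\rangle=0$ and $\E\langle A,vw^T\rangle^2=|A|_2^2$. So, for an orthogonal projection $\Pi$ in the space of all $r\times r$ matrices,
\begin{equation}
\label{eq-isotropy}
\E|\Pi(vw^T)|_2^2=\rank\Pi.
\end{equation}
Next, let $|A|_2\leqslant1$ and $|\theta|\leqslant1/2$. Let $g$ be a standard Gaussian vector independent of $w$, and let $\sigma_i$ be the singular values of $A$. Using $\cosh t\leqslant e^{t^2/2}$ twice, we obtain
\begin{equation}
\label{eq-mgf}
\E e^{\theta v^TAw}\leqslant\E e^{\theta^2|Aw|_2^2/2}=\E e^{\theta g^TAw}
\leqslant\E e^{\theta^2|A^Tg|_2^2/2}=\prod_i(1-\theta^2\sigma_i^2)^{-1/2}\leqslant e^{\theta^2}.
\end{equation}

Put $Z_0=0$. Given $Z_{l-1}$, let $F_l$ be the set of positions $(i,j)$ with $|(Z_{l-1})_{ij}|\geqslant\sqrt{k/\delta}$. Let $\Pi_l$ be the orthogonal projection onto the space of matrices that satisfy~(a) and vanish on $F_l$. Define
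$$
Z_l=Z_{l-1}+\Pi_l(v_lw_l^T),\quad l=1,\dots,k,\qquad Z=Z_k.
$$
Then $Z$ satisfies~(a). The projection $\Pi_l$ depends only on the columns with indices less than $l$. Hence $Z_l$ and $\sum_{j\leqslant l}v_jw_j^T-Z_l$ are martingales.

\emph{Inequality~\eqref{eq-close}.} By~\eqref{eq-isotropy} and the orthogonality of martingale increments, $\E|Z_{l-1}|_2^2\leqslant kr^2$. Thus $\E\card F_l\leqslant\delta r^2$. Condition~(a) defines a subspace of codimension at most $2\delta r^2$. Applying~\eqref{eq-isotropy} to the complementary projections, we get
$$
\E|VW^T-Z|_2^2=\sum_{l=1}^k\E(r^2-\rank\Pi_l)\leqslant3\delta kr^2.
$$
By Markov's inequality, \eqref{eq-close} fails with probability at most $3\cdot24^2\delta<0.02$.

\emph{Condition~\textup{(b)}.} For a fixed matrix $A$ with $|A|_2\leqslant1$ we have $\langle A,Z_l-Z_{l-1}\rangle=v_l^T(\Pi_lA)w_l$ and $|\Pi_lA|_2\leqslant1$. By~\eqref{eq-mgf},
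\begin{equation}
\label{eq-step}
\E\bigl(e^{\pm\langle A,Z_l-Z_{l-1}\rangle/2}\bigm|v_j,w_j,\ j<l\bigr)\leqslant e^{1/4}.
\end{equation}
Take $A=e_ie_j^T$. We see that a given entry of a given increment exceeds $8\ln r$ in absolute value with probability at most $3r^{-4}$. There are $kr^2\leqslant r^3$ such entries. An entry of $Z_l$ stops changing once its absolute value is at least $\sqrt{k/\delta}$. So~(b) fails with probability at most $3/r$.

\emph{Condition~\textup{(c)}.} Iterating~\eqref{eq-step} gives $\E e^{\pm\langle A,Z\rangle/2}\leqslant e^{k/4}$, and hence
$$
P\bigl(|\langle A,Z\rangle|>k+2t\bigr)\leqslant2e^{-t},\qquad t\geqslant0.
$$
Let $s\in\{1,\dots,r\}$. Apply this with $t=4s\ln(er/s)$ and $A=ab^T/s$, where $a,b\in\{0,1\}^r$ have at most $s$ ones each. There are at most $(er/s)^{2s}$ such pairs. So all of them satisfy
\begin{equation}
\label{eq-sets}
|a^TZb|\leqslant8\varphi(s)
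\end{equation}
outside an event of probability at most $2(er/s)^{-2s}\leqslant2(er)^{-2}$. Here we used that $s\ln(er/s)$ increases on $(0,r]$. The union of these events over $s$ has probability at most $1/r$.

Suppose that none of them occurs. For integer $s$ the set $K_s$ is the convex hull of the $0$--$1$ vectors just considered, so~\eqref{eq-sets} holds for all $a,b\in K_s$. For real $s\geqslant1$ we use $K_s\subset K_{\lceil s\rceil}$ and $\varphi(\lceil s\rceil)\leqslant4\varphi(s)$. For $s<1$ we use $K_s=sK_1$ and $s^2\varphi(1)\leqslant\varphi(s)$. This proves~(c).

Altogether, $P(\Omega_H)\geqslant0.99-0.02-4/r\geqslant1/2$.
\end{proof}

\section{\label{sec-lower}Lower bound}

The points that are hard to reach will be averages of the following matrices.

\begin{proposition}
\label{prop-four}
For $v,w\in\{-1,1\}^r$ the matrix $\frac14\,v\wedge w$ is an average of four vertices.
\end{proposition}

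\begin{proof}
Divide the indices into the sets $S_0,S_1,S_2,S_3$ on which $(v_i,w_i)$ equals $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$, respectively. Subscripts are taken modulo $4$. For $i\in S_a$ the entry $(v\wedge w)_{ij}$ equals $\pm2$ if $j\in S_{a\pm1}$, and equals $0$ otherwise.

For $b=0,1,2,3$, list the sets in the order $S_b,S_{b+1},S_{b+2},S_{b+3}$. Inside each set use the increasing order for even $b$ and the decreasing order for odd $b$. An index from $S_a$ precedes an index from $S_{a+1}$ in three of these four orders. It precedes any other index from $S_a\cup S_{a+2}$ in exactly two. So the average of the four vertices is $\frac14\,v\wedge w$.
\end{proof}

Proposition~\ref{prop-covector} concerns a subspace fixed in advance, whereas the subspace in Proposition~\ref{prop-classes} depends on the target point. We need one pair $(V,W)$ that serves all $H\in\mathcal H$. We get it from concentration of measure, in the form given by M.~Talagrand~\cite[Proposition~2.1.1]{talagrand}.

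\begin{theorem}
\label{th-concentration}
Let $B\subset\{-1,1\}^N$ be nonempty and $t\geqslant0$. A uniform random point is at Hamming distance at least $t$ from $B$ with probability at most $e^{-t^2/N}/P(B)$.
\end{theorem}

\begin{proposition}
\label{prop-lower}
Under assumption~\eqref{eq-k} there is an average $y^*$ of $4k$ vertices such that $\tau(y^*)^2\geqslant ck$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th-concentration} with $N=2rk$ and $t=\delta rk$ to each set $\Omega_H$, $H\in\mathcal H$. By Propositions~\ref{prop-classes} and~\ref{prop-covector}, the probability that a pair is at distance at least $\delta rk$ from one of these sets is at most
$$
2\exp(\delta^2rk/4-\delta^2rk/2)<1/2,
$$
since $k_0$ is large. So there is a regular pair $(V,W)$ within Hamming distance $\delta rk$ of every $\Omega_H$, $H\in\mathcal H$. Fix it and put
$$
M=VW^T,\qquad Y=M-M^T=\sum_{l=1}^kv_l\wedge w_l,\qquad y^*=\frac{Y}{4k}.
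$$
By Proposition~\ref{prop-four}, the point $y^*$ is an average of $4k$ vertices. Regularity and the factorization
$$
Y=(V\ W)\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix}(V\ W)^T
$$
give $|Y|_2\geqslant\frac r4\sqrt{2k}\geqslant r\sqrt k/3$.

Suppose that $y^*/\lambda\in\A_1$ for some $\lambda>0$. Let $H\in\mathcal H$ be the subspace that Proposition~\ref{prop-classes} assigns to this point. Choose $(V',W')\in\Omega_H$ that differs from $(V,W)$ in at most $\delta rk$ entries. Let $Z$ be a matrix adapted to $H$ that satisfies~\eqref{eq-close} for $(V',W')$. Both pairs are regular, so $W$ and $V'$ have operator norms at most $2\sqrt r$. Therefore
$$
|M-V'W'^T|_2\leqslant2\sqrt r\,\bigl(|V-V'|_2+|W-W'|_2\bigr)\leqslant8\sqrt\delta\,r\sqrt k\leqslant\frac{r\sqrt k}{24},
$$
and $|Z-M|_2\leqslant r\sqrt k/12$. Since $\langle M,Y\rangle=\frac12|Y|_2^2$, we obtain
$$
\langle Z,Y\rangle\geqslant|Y|_2\Bigl(\frac12|Y|_2-|Z-M|_2\Bigr)\geqslant\frac{kr^2}{36}.
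$$
Together with Proposition~\ref{prop-classes} this gives
$$
\frac{r^2}{144}\leqslant\langle Z,y^*\rangle\leqslant\lambda\,\frac{Cr^2}{k}.
$$
Hence $\lambda\geqslant k/(144C)$, and the claim follows from Proposition~\ref{prop-tau}.
\end{proof}

\section{\label{sec-conclusion}Conclusion}

The two bounds match, and we arrive at the main result.

\begin{theorem}
\label{th-main}
There is an absolute constant $c>0$ such that the following holds for all $r\geqslant2$.\\
$(1)$ The least factor $\kappa(r)$ with $\conv\A_1\subset\kappa(r)\A_1$ satisfies
$$
c\,r^{2/3}\leqslant\kappa(r)\leqslant30\,r^{2/3}.
$$
$(2)$ For convex combinations of at most $n\geqslant1$ points of $\A_1$,
$$
c\min(n,r^{2/3})\leqslant\kappa(r,n)\leqslant\min(n,30\,r^{2/3}).
$$
$(3)$ For any real random variables $\eta_1,\dots,\eta_r$ on a common probability space and any $0\leqslant\theta\leqslant r^{-2/3}/30$, there are independent random variables $\xi_1,\dots,\xi_r$ such that
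$$
P(\xi_i<\xi_j)-P(\xi_j<\xi_i)=\theta\bigl(P(\eta_i<\eta_j)-P(\eta_j<\eta_i)\bigr)\qquad\text{for all } i,j.
$$
For some $\eta_1,\dots,\eta_r$ this is impossible whenever $\theta>r^{-2/3}/c$.
\end{theorem}

\begin{proof}
The upper bounds in (1) and (2) are Proposition~\ref{prop-upper}. For the lower bound in (2), put $k=\lfloor\min(n/4,r^{2/3})\rfloor$, so that $\min(n,r^{2/3})\leqslant4(k+1)$. If $k\geqslant k_0$, apply Proposition~\ref{prop-lower}. Otherwise use $\kappa(r,n)\geqslant1$. In both cases the bound holds after decreasing $c$. Taking $n=r$ gives the lower bound in (1). Part (3) follows from (1) and Propositions~\ref{prop-probability} and~\ref{prop-tau}.
\end{proof}

We have not optimized the constants, and the value of $c$ given by the proof is very small. The point $y^*$ is obtained by a random choice. We do not know an explicit point with the same property, or whether $\kappa(r)/r^{2/3}$ has a limit.

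\end{document}
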